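\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{Gradient Methods Train Gaussian ReLU Networks\\ Whose Width Is Logarithmic in the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for plain ReLU networks with standard Gaussian weights require a width that grows polynomially with the depth $L$. Much narrower networks map all inputs to almost the same direction and are widely expected to be untrainable. We prove that, for a scalar output, width logarithmic in $L$ is necessary and, once the output is normalized, sufficient. For $n$ well-spread inputs in dimension $d_x$, width $\widetilde O(n+d_x)+O(\log L)$ is enough at every depth $L\gtrsim\sqrt n$. After a single standardization of the output at initialization, gradient flow on all layers fits arbitrary bounded labels at a rate independent of the depth, and small-step stochastic gradient descent (SGD) follows it. The proof does not linearize the network. It uses the collapse of the representation, together with homogeneity, to keep the structure matrix from degenerating during training. If the initial function is subtracted, SGD converges in polynomially many steps at the same width. We also show that the per-sample structure matrix has condition number $O(L^2)$ for any number of outputs, whereas the full tangent kernel is polynomially conditioned for one output and exponentially ill-conditioned for two.
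\end{abstract}

\noindent\textbf{Keywords:} non-convex optimization; structure matrix; gradient energy; trainability; rank collapse; deep neural networks

\section{Introduction}
\label{sec:intro}

Gradient methods fit deep neural networks more reliably than existing proofs can explain, and the mismatch is especially large in the dependence on depth. Consider a plain ReLU network, with no skip connections or normalization layers, whose weights are independent Gaussians~\cite{he}. The known guarantees apply only when its width $w$ is a large power of its depth $L$. We ask how much of this requirement is real.

Earlier work approaches the question from two sides.
\begin{enumerate}
\item Perturbative analyses show that a very wide network stays close to its linearization~\cite{jacot}. They need a width exponential in $L$~\cite{du} or polynomial in $L$~\cite{azls}. For instance, Zou and Gu~\cite{zougu} require order $n^8L^{12}$ for $n$ separated samples.
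\item Negative results suggest that $w\gtrsim L$ is unavoidable. Fluctuations of the tangent kernel grow exponentially in $L/w$~\cite{hnntk}, and hidden representations collapse to one direction~\cite{daneshmand,jakub}. Gradient descent on deep, narrow Gaussian linear networks takes exponential time~\cite{shamir,hxp}.
\end{enumerate}

We start from the framework of Qi~\cite{qi}. It bounds the loss on a sample by its gradient energy divided by the smallest eigenvalue of a per-sample \emph{structure matrix}. This matrix is small, so one may hope to control it in networks too narrow for any kernel to concentrate. Qi argues that it decays with depth in plain networks, and conjectures that its suppression during training is a reason why non-convex objectives are hard. To obtain a convergence theorem from this view, one must bound the structure matrix from below along the whole trajectory and must also prevent the gradients of different samples from cancelling. We do both.

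The mechanism is as follows. Depth makes the initial output nearly equal to one nonzero constant on the whole dataset. The labels can then be encoded as small relative deviations from that constant. Since the loss decreases, no output approaches zero. By Euler's identity for homogeneous functions, no backpropagated signal can then vanish, however the deeper layers change. Finally, independence of the first-layer features excludes cancellation.

\paragraph{Contributions}
\begin{itemize}
\item We prove global convergence of gradient flow at a width that is nearly linear in $n$ and logarithmic in $L$ (Theorem~\ref{thm:main}). All layers are trained, and the only addition to the standard initialization is a fixed shift and scale of the output. The logarithm cannot be removed (Proposition~\ref{prop:dead}).
\item At the same width, we prove that constant-step SGD converges in polynomial time once the initial function is subtracted (Theorem~\ref{thm:poly}).
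\item We show that depth shrinks the structure matrix essentially by a common scalar: the ratio of its extreme eigenvalues is $O(L^2)$. For the full tangent kernel there is a dichotomy between one output and two (Theorem~\ref{thm:spectra}). In particular, per-sample conditioning does not control the full kernel.
\item We prove a contraction inequality for the angle between two inputs that holds at every width $w\ge3$ and has no error term (Proposition~\ref{prop:angle}). This is what permits depths exponential in the width.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:structure} studies the structure matrix at large depth, Section~\ref{sec:train} states the training theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lemmas} lists the published results that we use, Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:proofs} contains the proofs.

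\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. We write $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$ and $\sigma(t)=\max(t,0)$. The angle $\angle(p,q)\in[0,\pi]$ is defined to be $0$ if $p$ or $q$ vanishes.

\item $C$ and $c$ are positive absolute constants that may change from line to line. In hypotheses, $C_0$ is a sufficiently large absolute constant. The failure probability is $\delta\in(0,1)$.

\item The dataset is $(x_a,y_a)_{a=1}^n$, with $x_a\in\R^{d_x}$, $\|x_a\|^2=d_x$ and $|y_a|\le1$. The matrix $X$ has columns $x_a$. We put
\[
\lambda:=\lambda_{\min}\Bigl(\E\bigl[\sigma(X^\top\omega)\sigma(X^\top\omega)^\top\bigr]\Bigr),\qquad \omega\sim\mathcal N(0,2I/d_x).
\]
This matrix has unit diagonal, so $\lambda\le1$. We have $\lambda>0$ whenever no two inputs are parallel.

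\item The network has $L\ge2$ hidden layers of width $w$ and $d$ outputs:
\[
h_0=x,\qquad z_k=W_kh_{k-1},\qquad h_k=\sigma(z_k)\quad(1\le k\le L),\qquad F_\theta(x)=z_{L+1}=W_{L+1}h_L.
\]
The vector $\theta\in\R^m$ collects all weights, and a superscript $a$ refers to the input $x_a$. At the initialization $\theta_0$, the entries of $W_1$ are $\mathcal N(0,2/d_x)$ and all other entries are $\mathcal N(0,2/w)$, independently.

\item With $\mathbf J_x=\partial F_\theta(x)/\partial\theta\in\R^{m\times d}$, the \emph{structure matrix}~\cite{qi} is $A_x=\mathbf J_x^\top\mathbf J_x$. The \emph{tangent kernel} $K$ is the $nd\times nd$ matrix with blocks $\mathbf J_{x_a}^\top\mathbf J_{x_b}$.

\item Polynomial bounds are expressed through $\Lambda:=nwLd_xd/\delta$. Our main width condition is
\begin{equation}\label{eq:width}
w\ \ge\ C_0\left(\frac{n\log^2(2n/\lambda)}{\lambda\delta^3}+\frac{\|X\|^2}{\lambda}+\log L\right).
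\end{equation}
\end{itemize}

For polynomially many random points on a high-dimensional sphere, standard estimates give $\lambda=\Omega(1)$ and $\|X\|^2=O(n+d_x)$; see~\cite{nm}. For such data and fixed $\delta$, condition~\eqref{eq:width} reads $w\gtrsim n\log^2(2n)+d_x+\log L$.

\subsection{Gradient Flow and SGD}

Let $d=1$. Backpropagation uses diagonal matrices $D_k$ whose $i$th entry is $1$ if $z_{k,i}>0$ and $0$ if $z_{k,i}<0$. When $z_{k,i}=0$, every value in $[0,1]$ is \emph{admissible}; the default is $0$. Let $\cD_a(\theta)$ be the convex hull of the gradients of $F_\theta(x_a)$ obtained from admissible choices.

We train models of the form $f_\theta(x)=(F_\theta(x)-b(x))/S$, where $b$ and $S>0$ are fixed at initialization. Put
\[
r_a=f_\theta(x_a)-y_a,\qquad \cL(\theta)=\frac{\|r\|^2}{2n},\qquad \cD(\theta)=\frac1{nS}\sum_a r_a\cD_a(\theta).
\]
A \emph{gradient flow} is a locally absolutely continuous curve with $\theta(0)=\theta_0$ and $\dot\theta\in-\cD(\theta)$ almost everywhere. \emph{SGD} with step size $\eta$ subtracts $\eta$ times the backpropagated gradient of the loss on a mini-batch. The mini-batch may have any size, and its indices are drawn uniformly and independently.

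\section{The Structure Matrix at Large Depth}
\label{sec:structure}

\subsection{A Lower Bound That Survives Training}

Our first bound is deterministic and holds at every parameter value.

\begin{lemma}\label{lem:euler}
Let $d=1$, and let $H$ have columns $h_1^a$. For every $\theta$, all $\zeta_a\in\cD_a(\theta)$ and all $\xi\in\R^n$,
\[
\Bigl\|\sum_a\xi_a\zeta_a\Bigr\|^2\ \ge\ \lambda_{\min}(H^\top H)\sum_a\xi_a^2\,\frac{F_\theta(x_a)^2}{\|z_2^a\|^2},
\]
where terms with $z_2^a=0$ are read as $0$.
\end{lemma}
See Appendix~\ref{pf:euler} for the proof. The layers beyond the second enter only through the outputs $F_\theta(x_a)$, which the loss itself controls. To use the bound, we must arrange that no output has to cross zero.

\subsection{Collapse at Finite Width}

\begin{proposition}[Angle contraction]\label{prop:angle}
Let $w\ge3$. Fix two inputs, and let $\varphi_k$ be the angle between their activations in layer $k$ at initialization. For $1\le k<L$,
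\[
\E[\varphi_{k+1}\mid W_1,\dots,W_k]\le\varphi_k-c\varphi_k^2,\qquad
\E[\sqrt{\varphi_{k+1}}\mid W_1,\dots,W_k]\le\Bigl(1-\frac cw\Bigr)\sqrt{\varphi_k}.
\]
Consequently $\sum_{k=0}^{L-1}\E\varphi_k^2\le C$ and $\E\sqrt{\varphi_L}\le Ce^{-cL/w}$.
\end{proposition}
See Appendix~\ref{pf:angle} for the proof. The absence of an error term matters, since a relative error of order $1/w$ per layer would make the first inequality useless when $L\gg w$.

For a single input, $\log\|h_k\|$ is a random walk and moves far from its starting point. The summability of $\varphi_k^2$ forces the walks of different inputs to stay together. Define the mean and the relative standard deviation of the initial outputs by
\[
\bar F=\frac1n\sum_aF_{\theta_0}(x_a),\qquad \gamma_0^2=\frac1n\sum_a\Bigl(\frac{F_{\theta_0}(x_a)}{\bar F}-1\Bigr)^2.
\]

\begin{proposition}[The initial output is nearly constant]\label{prop:const}
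Let $d=1$ and $w\ge C_0(n/\delta^3+\log L)$. With probability at least $1-\delta$, the following hold at $\theta_0$.
\begin{enumerate}
\item $0<\|h_L^a\|\le2\|h_L^b\|$ for all $a,b$.
\item If also $L^2\ge C_0n/\delta^3$, then $\bar F\ne0$ and $\gamma_0^2\le C\delta^{-3}(w^{-1}+L^{-2})$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{pf:const} for the proof.

\subsection{Extreme Eigenvalues at Initialization}

\begin{theorem}\label{thm:spectra}
Let $w\ge C_0\log(nL/\delta)$. Each of the following holds at $\theta_0$ with probability at least $1-\delta$.
\begin{enumerate}
\item For any $d$ and any fixed training input $x$,
\[
\kappa(A_x)\le C\,d\,(1+d_x/w)\,L^2/\delta^3.
\]
\item If $d=1$ and \eqref{eq:width} holds, then $\kappa(K)\le(\Lambda/\lambda)^C$.
\item If $d\ge2$ and $n\ge2$, then $\kappa(K)\ge\Lambda^{-C}e^{cL/w}$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{pf:spectra} for the proof.

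Informally, the early layers of a narrow deep network can tell inputs apart but move the output in only one direction. The late layers can move the output in any direction but cannot tell inputs apart. One group of layers therefore suffices when there is a single output or a single input, and neither suffices when there are two of each.

\section{Training at Logarithmic Width}
\label{sec:train}

\subsection{Definitions}

From now on $d=1$. The typical size of the initial output is $e^{-\Theta(L/w)}$~\cite{hnprod}, so it has to be matched to the size of the labels. We consider two ways of doing this.

\begin{definition}[Calibrated and centered models]
For $\gamma>0$, the \emph{calibrated model} and the \emph{centered model} are, respectively,
\[
f_\theta(x)=\frac{F_\theta(x)-\bar F}{\gamma|\bar F|}
\qquad\text{and}\qquad
f_\theta(x)=\frac{F_\theta(x)-F_{\theta_0}(x)}{\gamma F_{\rm rms}},
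\]
where $F_{\rm rms}^2=\frac1n\sum_aF_{\theta_0}(x_a)^2$.
\end{definition}

The calibrated model involves two scalars, computed in one forward pass and then frozen. With $\gamma=\gamma_0$, its initial outputs have mean zero and variance one over the dataset. This is the usual data-dependent initialization~\cite{salimans}, applied to the output unit alone. The centered model is the one used in lazy training~\cite{chizat}.

\subsection{Convergence Analysis}

\begin{theorem}[Global convergence]\label{thm:main}
Assume \eqref{eq:width} and $L^2\ge C_0n/(\lambda\delta^3)$. Put $\gamma_*=\frac1{160}\sqrt{\lambda/n}$. With probability at least $1-\delta$ over $\theta_0$, we have $\bar F\neq0$ and $\gamma_0\le\gamma_*$, and the calibrated model has the following properties for all labels and all $0<\gamma\le\gamma_*$.
\begin{enumerate}
\item Gradient flows exist for all time. Every gradient flow converges to a point of zero loss, and
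\[
\cL(\theta(t))\le e^{-\mu t}\cL(\theta_0),\qquad \mu:=\frac{\lambda}{800\,n\gamma^2}\ge32.
\]
\item Along every gradient flow, the tangent kernel of $f_\theta$, formed from any admissible gradients, has smallest eigenvalue at least $\lambda/(40\gamma)^2$. The same bound therefore holds for each of its structure matrices.
\item For all $t,\varepsilon>0$, the iterates of SGD satisfy
\[
\lim_{\eta\to0}\Pp\Bigl(\cL(\theta_{\lfloor t/\eta\rfloor})\le e^{-\mu t}\cL(\theta_0)+\varepsilon\ \Big|\ \theta_0\Bigr)=1.
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{pf:main} for the proof. The theorem covers depths up to $e^{cw}$. Its proof places no bound on how many neurons switch during training or on how much the kernel changes.

\begin{rmk}
The lower bound on $L$ is needed only because a Gaussian readout has random signs. If $W_{L+1}$ is initialized with equal positive entries, Theorem~\ref{thm:main} holds for every $L\ge2$. This is shown at the end of Appendix~\ref{pf:const}.
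\end{rmk}

Theorem~\ref{thm:main} does not bound the step size. For the centered model, every parameter can be taken polynomial.

\begin{theorem}[Polynomial time]\label{thm:poly}
Assume \eqref{eq:width}. There are deterministic numbers $\gamma,\eta,\nu\in[(\lambda/\Lambda)^C,1]$ with the following property. For any fixed labels, with probability at least $1-\delta$ over the initialization and the mini-batches, SGD with step size $\eta$ on the centered model satisfies
\[
\cL(\theta_t)\le C\delta^{-1}(1-\nu)^t\qquad\text{for all }t\ge0.
\]
\end{theorem}
See Appendix~\ref{pf:poly} for the proof. In both theorems, the dependence of the width on the depth is optimal.

\begin{proposition}\label{prop:dead}
With probability at least $1-n\exp(-L2^{-w})$, we have $F_\theta(x_a)=0$ and $\cD_a(\theta)=\{0\}$ for all $a$ and all $\theta$ near $\theta_0$. In particular, if $w\le\frac12\log_2L$, then with probability at least $1-ne^{-\sqrt L}$ neither gradient flow nor SGD moves, whatever the shift and scale of the output.
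\end{proposition}
See Appendix~\ref{pf:dead} for the proof.

\paragraph{Scope and limitations}
The training theorems concern the squared loss, a scalar output, inputs of equal norm and networks without hidden biases. They normalize the output, which the wide-network theorems of~\cite{azls,zougu} do not. We obtain a polynomial iteration count only for the centered model, whose dynamics are lazy. Part~3 of Theorem~\ref{thm:spectra} describes the initialization and is not a lower bound for the nonlinear dynamics. We do not study test error.

\section{Conclusion}
\label{sec:conclusion}

A plain Gaussian ReLU network with a normalized scalar output can be trained at depths exponential in its width. The collapse of its representation helps the proof, because it places all outputs on one side of zero, where homogeneity protects the structure matrix throughout training.

Two questions remain open. The first is whether the calibrated model admits an inverse-polynomial step size. The second is whether training can overcome, in polynomial time, the ill-conditioning that appears with two outputs.

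\appendix

\section{Supporting Lemmas}
\label{app:lemmas}

\subsection{Probability}

\begin{lemma}\label{lem:prob}
\begin{enumerate}
\item \cite{maurer} If $Y_i\ge0$ are independent, then $\Pp(\sum Y_i\le\sum\E Y_i-t)\le\exp(-t^2/(2\sum\E Y_i^2))$. In particular, $\Pp(\|\sigma(g)\|^2<w/4)\le e^{-w/48}$ for $g\sim\mathcal N(0,I_w)$.
\item \cite{davidson} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A $w\times w$ standard Gaussian matrix has expected norm at most $2\sqrt w$.
\item \cite{tropp} Let $Y_i$ be independent $n\times n$ matrices with $0\preceq Y_i\preceq TI$ and $\sum\E Y_i\succeq sI$. Then $\Pp(\lambda_{\min}(\sum Y_i)\le2s/3)\le ne^{-s/(18T)}$.
\item \cite{cho} If $g,g'$ are jointly Gaussian and standard with correlation $\cos\varphi$, $\varphi\in[0,\pi]$, then $2\E[\sigma(g)\sigma(g')]=\cos\varphi+(\sin\varphi-\varphi\cos\varphi)/\pi$.
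\end{enumerate}
\end{lemma}

\subsection{Differential Inclusions}

The map $\cD$ is locally bounded, has a closed graph, and has nonempty compact convex values. The following facts therefore apply.

\begin{lemma}\label{lem:di}
\begin{enumerate}
\item \cite[Ch.~2]{aubin} The inclusion $\dot\theta\in-\cD(\theta)$ has a local solution from every point. A solution that stays bounded extends to all times.
\item \cite[Ch.~1]{aubin} Suppose that, on a compact interval, $\theta^i\to\theta$ uniformly, $v^i\to v$ weakly in $L^1$, and $v^i(t)\in\cD(\theta^i(t))$. Then $v(t)\in\cD(\theta(t))$ almost everywhere.
\item \cite{bolte} Along every gradient flow, $\frac{d}{dt}\cL=-\|\dot\theta\|^2$ almost everywhere.
\end{enumerate}
\end{lemma}

Part~3 holds because an absolutely continuous function has zero derivative at almost every point of its zero set. Hence $\dot h_k=D_k\dot z_k$ almost everywhere, for every admissible $D_k$.

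\section{Related Work}
\label{app:related}

\subsection{Convergence of Deep Networks}
The width requirements of~\cite{azls,du,zougu} were described in Section~\ref{sec:intro}. For Gaussian linear networks, width nearly linear in $L$ suffices~\cite{duhu}, and it is essentially necessary for efficient convergence under the usual deterministic scaling~\cite{hxp}. Our results are consistent with that lower bound because our output scale depends on the realized weights.

Narrow layers are allowed in~\cite{nm,nguyen,chatterjee}, with specially scaled or structured initializations, or with one layer whose required width grows with the depth. The general theory of lazy training~\cite{chizat} gives convergence of a smooth centered model with a nonsingular kernel as $\gamma\to0$. Theorem~\ref{thm:poly} adds polynomial bounds on $1/\gamma$ and on the number of steps. We know of no earlier guarantee of either of our two kinds at width logarithmic in the depth.

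\subsection{Random Networks at Large Depth}
The decay of angles at rate $1/L$ is known at infinite width~\cite{hayou}. Jakub and Nica~\cite{jakub} derive finite-width approximations that predict eventual exponential decay. Proposition~\ref{prop:angle} gives non-asymptotic upper bounds of both types. Moments of the tangent kernel are studied in~\cite{hnntk}. Recent work on joint depth and width scaling treats convolutional networks~\cite{matveev} and linear residual networks~\cite{zhanghayou}.

\subsection{Techniques Taken from Earlier Work}
Lyu and Li~\cite{lyuli} use Euler's identity to bound gradients from below after the data have been separated. The use of one wide layer to prevent cancellation between samples is as in~\cite{nm}. The path-length arguments for gradient flow and SGD are standard; see~\cite{oymak,chatterjee}. The replacement of ReLU gates by independent coins is due to Hanin and Nica~\cite{hnprod}. The proof of Proposition~\ref{prop:angle} also uses Lindeberg's replacement method and the Hammersley--Chapman--Robbins change of measure.

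\section{Deferred Proofs}
\label{app:proofs}

We allow failure probabilities $O(\delta)$ below. Replacing $\delta$ by a constant fraction of itself gives the stated results.

\subsection{Proof of Lemma~\ref{lem:euler}}
\label{pf:euler}

The block of $\zeta_a$ belonging to $W_2$ is $b_a(h_1^a)^\top$, where $b_a^\top$ is a convex combination of products $W_{L+1}D_LW_L\cdots W_3D_2$ with admissible $D_k$. Every admissible $D_k$ satisfies $D_kz_k^a=h_k^a$. Hence $b_a^\top z_2^a=F_\theta(x_a)$, and so $\|b_a\|\,\|z_2^a\|\ge|F_\theta(x_a)|$.

Let $B$ have columns $\xi_ab_a$. The $W_2$-block of $\sum_a\xi_a\zeta_a$ is $BH^\top$, and
\[
\|BH^\top\|_F^2=\operatorname{tr}(BH^\top HB^\top)\ge\lambda_{\min}(H^\top H)\sum_a\xi_a^2\|b_a\|^2.
\]
Combining the two inequalities proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:angle}}
\label{pf:angle}

Condition on the first $k$ layers. If $\varphi_k=0$, then $\varphi_{k+1}=0$. Otherwise $\varphi:=\varphi_k\in(0,\pi/2]$, because activations are nonnegative. Let $u,u'$ be the unit directions of the two activations, and let $\omega_i$ be the rows of $W_{k+1}$ rescaled to be standard Gaussian. Put
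\[
g_i=\omega_i^\top u,\qquad g_i'=\omega_i^\top u'=g_i\cos\varphi+g_i''\sin\varphi,
\]
where the $g_i$ and $g_i''$ are independent standard Gaussians. Then $\varphi_{k+1}=\angle(\sigma(g),\sigma(g'))$.

Call neuron $i$ \emph{rectified} if it outputs the pair $(\sigma(g_i),\sigma(g_i'))$, and \emph{gated} if it outputs $(g_i,g_i')\one\{g_i>0\}$. We pass from a gated layer to a rectified one, one neuron at a time.

\medskip\noindent\textbf{Step 1: a gated layer does not increase the expected angle.}
Let $\alpha$ be an independent standard Gaussian vector. For all $p,q$ we have $\angle(p,q)=\pi\Pp_\alpha(\langle\alpha,p\rangle\langle\alpha,q\rangle<0)$. For a gated layer, these two inner products are $\langle Z,u\rangle$ and $\langle Z,u'\rangle$, where $Z=\sum_i\one\{g_i>0\}\alpha_i\omega_i$.

The symmetry $(\alpha_i,\omega_i)\mapsto(-\alpha_i,-\omega_i)$ shows that the indicators are fair coins independent of the vectors $\alpha_i\omega_i$. Thus $Z$ is rotation invariant, and the expected angle is at most $\varphi$.

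\medskip\noindent\textbf{Step 2: rectifying one neuron does not increase it either.}
Fix a neuron $j$. Let $p,q\in\R^{w-1}$ be the outputs of the other neurons, each of either type, and put $\beta=\angle(p,q)$. The two types of neuron $j$ agree when $g_jg_j'>0$. Pair each outcome with $g_j>0>g_j'$ with its negative. On this pair of outcomes, the gated neuron outputs $(g_j,g_j')$ and $(0,0)$, while the rectified neuron outputs $(g_j,0)$ and $(0,-g_j')$. The expected angle therefore decreases by $\E[\Gamma\,\one\{g_j>0>g_j'\}]$, where
\[
\Gamma=\angle\bigl((p,g_j),(q,g_j')\bigr)+\angle(p,q)-\angle\bigl((p,g_j),(q,0)\bigr)-\angle\bigl((p,0),(q,g_j')\bigr).
\]
If $p$ or $q$ vanishes, the first term is at least $\pi/2$ and the subtracted terms sum to at most $\pi/2$. So $\Gamma\ge0$ in this case.

Now let $p,q\ne0$ and $0<\beta<\pi$. For $s,t\in[0,\pi/2)$, define $\Theta(s,t)\in(0,\pi)$ by
\[
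\cos\Theta=Q:=\cos s\cos t\cos\beta-\sin s\sin t.
\]
With $s_1=\arctan(g_j/\|p\|)$ and $t_1=\arctan(|g_j'|/\|q\|)$, we have
\[
\Gamma=\Theta(s_1,t_1)+\Theta(0,0)-\Theta(s_1,0)-\Theta(0,t_1).
\]
Direct differentiation gives $Q_sQ_t=\cos\beta+QQ_{st}$ and $Q_{st}+Q\cos\beta=-\cos s\cos t\sin^2\beta$. Since $\Theta_{st}=-\bigl(Q_{st}(1-Q^2)+QQ_sQ_t\bigr)/\sin^3\Theta$, it follows that
\begin{equation}\label{eq:gain}
\Gamma=\int_0^{s_1}\!\!\int_0^{t_1}\frac{\cos s\cos t\,\sin^2\beta}{\sin^3\Theta(s,t)}\,dt\,ds\ \ge0.
\end{equation}
By continuity, $\Gamma\ge0$ also when $\beta\in\{0,\pi\}$. Together with Step~1, this shows that every mixed layer, of any width, has expected angle at most $\varphi$. In particular $\E\beta\le\varphi$.

\medskip\noindent\textbf{Step 3: each replacement gains $c\varphi^2/w$.}
Choose two neurons other than $j$ and label them $1$ and $2$. The event $\{g_1,g_2''\ge2,\ 0<g_2,g_1''\le1\}$ has a positive absolute probability. On it, both neurons output $(g_i,g_i')$ whatever their type, and
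\[
p_1q_2-p_2q_1=(g_1g_2''-g_2g_1'')\sin\varphi\ge3\sin\varphi\ge\varphi.
\]
We also have $\E\beta\le\varphi$, $\E\|p\|^2\le w$ and $\E\|q\|^2\le w$, and $\|p\|\|q\|\sin\beta\ge|p_1q_2-p_2q_1|$. By Markov's inequality, with probability at least $c$,
\[
\|p\|^2,\|q\|^2\le Cw\qquad\text{and}\qquad \frac{\varphi}{Cw}\le\sin\beta\le C\varphi.
\]
Independently, the event $\{\varphi\le g_j\le2\varphi,\ g_j''\le-5\}$ has probability at least $c\varphi$ and implies $g_j'\le-\varphi$. On both events, $s_1,t_1\ge s_0:=c\varphi/\sqrt w$.

Restrict \eqref{eq:gain} to $s,t\le\min(s_0,\sin\beta)$. The triangle inequality for angles gives $|\Theta-\beta|\le s+t$, so $\sin\Theta\le3\sin\beta$ on this square. Hence
\[
\Gamma\ge c\min\Bigl(\frac{s_0^2}{\sin\beta},\ \sin\beta\Bigr)\ge\frac{c\varphi}{w}.
\]
Summing over the $w$ replacements gives $\E\varphi_{k+1}\le\varphi-c\varphi^2$.

\medskip\noindent\textbf{Step 4: the second inequality.}
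Put $T=\sqrt{\varphi_{k+1}/\varphi}$, viewed as a function of $(g,g')$, and $\bar T=\E T$. The first inequality gives $\bar T\le1$ and $\operatorname{Var}T\le1-\bar T^2$. Let $\widetilde\E$ denote expectation when the correlation of each pair is $\cos((1-\tau)\varphi)$. Applying the first inequality at that angle gives $\widetilde\E T\le\sqrt{1-\tau}$.

The variables $g_i\pm g_i'$ are independent centered Gaussians with standard deviations $2\cos(\varphi/2)$ and $2\sin(\varphi/2)$. The change of angle multiplies these by $1+O(\tau)$. For $\tau=c/\sqrt w$, the $\chi^2$-divergence of the new law from the old one is therefore at most $(1+C\tau^2)^w-1\le1$. By Cauchy--Schwarz, $\bar T-\widetilde\E T\le\sqrt{\operatorname{Var}T}$. Thus
\[
\frac\tau2\le(1-\bar T)+\sqrt{1-\bar T^2}\le3\sqrt{1-\bar T},
\]
which gives $\bar T\le1-c/w$.

The two consequences follow by summing the first inequality and iterating the second, using $\varphi_0,\varphi_1\le\pi$. \qed

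\subsection{Proof of Proposition~\ref{prop:const}}
\label{pf:const}

Fix $a$ and consider the inputs $x_a$ and $x_1$. Given the earlier layers, and as long as both activations are nonzero, we can write
\[
h_k^a=c_k\|h_{k-1}^a\|\,p,\qquad h_k^1=c_k\|h_{k-1}^1\|\,q.
\]
Here $c_k$ is deterministic, $p=\sigma(g)$, $q=\sigma(g')$, and the pairs $(g_i,g_i')$ are independent standard Gaussian pairs with correlation $\cos\varphi_{k-1}$.

Let $E_k$ be the event that $\|p\|^2,\|q\|^2\ge w/4$ in each of the layers $1,\dots,k$. By Lemma~\ref{lem:prob}(1), $E_L$ holds for all $a$ with probability at least $1-nLe^{-w/48}\ge1-\delta$.

\medskip\noindent\textbf{Proof of Conclusion 1.}
Put $Y_k=\one_{E_k}\log(\|p\|/\|q\|)$. Exchanging $g$ and $g'$ changes the sign of $Y_k$ and preserves its conditional law. So the $Y_k$ are martingale differences.

On $E_k$ we have $|Y_k|\le\frac2w\bigl|\|p\|^2-\|q\|^2\bigr|$. The difference $\|p\|^2-\|q\|^2$ is a sum of $w$ independent centered terms. Each has conditional second moment at most
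\[
\E\bigl[(g_i-g_i')^2(|g_i|+|g_i'|)^2\bigr]\le C\varphi_{k-1}^2.
\]
Proposition~\ref{prop:angle} now gives
\[
\E\Bigl(\sum_{k=1}^LY_k\Bigr)^2\le\frac Cw\sum_{k=0}^{L-1}\E\varphi_k^2\le\frac Cw.
\]
Since the inputs have equal norms, $\sum_kY_k=\log(\|h_L^a\|/\|h_L^1\|)$ on $E_L$. By Markov's inequality, with probability at least $1-2\delta$,
\begin{equation}\label{eq:norms}
\sum_a\log^2\frac{\|h_L^a\|}{\|h_L^1\|}\le\frac{Cn}{\delta w}.
\end{equation}
Conclusion~1 follows because $C_0$ is large.

\medskip\noindent\textbf{Proof of Conclusion 2.}
Put $\epsilon_k=1-\cos\varphi_k$ and $\bar\epsilon_k=\E[\epsilon_k\one_{E_k}]$. Let $k\ge1$, and condition on an outcome of the first $k$ layers in $E_k$. On $E_{k+1}$,
\[
\epsilon_{k+1}\le UV,\qquad U=\frac{\|p-q\|^2}{w},\qquad V=\frac{w}{2\|p\|\|q\|}.
\]
By Lemma~\ref{lem:prob}(4) and $\varphi_k\le\pi/2$,
\[
\E U=\epsilon_k-\frac{\sin\varphi_k-\varphi_k\cos\varphi_k}{\pi}\le\epsilon_k-c\epsilon_k^{3/2}.
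\]
Also $\E U^2\le\E(g_1-g_1')^4=12\epsilon_k^2$. On $E_{k+1}$, the factor $V$ is a Lipschitz function of $2\|p\|^2/w$ and $2\|q\|^2/w$, which have mean $1$ and variance $O(1/w)$. Hence $\E[(V-1)^2\one_{E_{k+1}}]\le C/w$. The Cauchy--Schwarz and Jensen inequalities give absolute constants $c_1,C_1$ with
\[
\bar\epsilon_{k+1}\le\bar\epsilon_k-c_1\bar\epsilon_k^{3/2}+C_1\bar\epsilon_k/\sqrt w.
\]
Let $\epsilon_*=(2C_1/c_1)^2/w$. While $\bar\epsilon_k\ge\epsilon_*$, the quantity $\bar\epsilon_k^{-1/2}$ increases by at least $c_1/4$ per layer. Once the sequence falls below $\epsilon_*$, it never again exceeds $(1+C_1)\epsilon_*$. Therefore $\bar\epsilon_L\le C(w^{-1}+L^{-2})$.

Write $F_a:=F_{\theta_0}(x_a)=\sqrt{2/w}\,\|h_L^a\|\langle\omega,u_a\rangle$, where $u_a=h_L^a/\|h_L^a\|$ and $\omega$ is an independent standard Gaussian vector. Given the hidden layers, $\E\langle\omega,u_a-u_1\rangle^2=2\epsilon_L$. With probability $1-O(\delta)$ we thus have
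\[
|\langle\omega,u_1\rangle|\ge\delta,\qquad \sum_a\langle\omega,u_a-u_1\rangle^2\le\frac{Cn}{\delta}(w^{-1}+L^{-2}).
\]
Together with \eqref{eq:norms} and the hypotheses, this gives
\[
\sum_a(F_a/F_1-1)^2\le Cn\delta^{-3}(w^{-1}+L^{-2})\le\tfrac14.
\]
In particular $\bar F/F_1\ge1/2$. Since $\sum_a(F_a-\bar F)^2\le\sum_a(F_a-F_1)^2$, Conclusion~2 follows. \qed

\medskip
Suppose instead that the readout has equal positive entries. Then $F_a$ is a fixed multiple of $\|h_{L-1}^a\|\cdot w^{-1}\sum_i\sigma(g_i^a)$, where $g^a$ is standard Gaussian. The second factor has mean $(2\pi)^{-1/2}$ and variance at most $1/w$. Markov's inequality and \eqref{eq:norms} at depth $L-1$ give $\bar F\ne0$ and $\gamma_0^2\le C/(\delta w)$ with probability $1-O(\delta)$, for every $L\ge2$. The proof of Theorem~\ref{thm:main} uses nothing else about the readout.

\subsection{Proof of Theorem~\ref{thm:main}}
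\label{pf:main}

\textbf{Step 1: the first two layers.}
We claim that under \eqref{eq:width}, with probability $1-O(\delta)$, the initialization satisfies
\begin{equation}\label{eq:first}
\lambda_{\min}(H^\top H)\ge\frac{w\lambda}{2},\qquad \|h_1^a\|^2\le2w\ \text{ for all }a,\qquad \|W_2\|\le4.
\end{equation}
The last two bounds follow from Lemma~\ref{lem:prob}(2).

The rows of $H$ are independent copies of $\phi=\sigma(X^\top\omega)$, with $\omega\sim\mathcal N(0,2I/d_x)$. By Jensen's inequality, $\E\exp(\|\phi\|^2/(8n))\le\sqrt2$. So for $T=Cn\log(2n/\lambda)$ we have $\E[\|\phi\|^2\one\{\|\phi\|^2>T\}]\le\lambda/4$. Apply Lemma~\ref{lem:prob}(3) to the matrices $\phi\phi^\top\one\{\|\phi\|^2\le T\}$, with $s=3w\lambda/4$. The first bound then fails with probability at most $ne^{-w\lambda/(24T)}\le\delta$.

By Proposition~\ref{prop:const} we may also assume $\bar F\ne0$ and $\gamma_0\le\gamma_*$. Fix such an initialization.

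\medskip\noindent\textbf{Step 2: a gradient inequality.}
The initial residual satisfies
\begin{equation}\label{eq:res}
\gamma\|r(\theta_0)\|\le\sqrt n\,(\gamma_0+\gamma)\le\sqrt\lambda/80.
\end{equation}
Let $\theta$ be any point with $\|\theta-\theta_0\|\le1$ and $\cL(\theta)\le\cL(\theta_0)$. Since $\sigma$ is $1$-Lipschitz, \eqref{eq:width} gives
\[
\|H(\theta)-H(\theta_0)\|_F\le\|X\|\le\sqrt{w\lambda}/5.
\]
By \eqref{eq:first}, at $\theta$ we have $\lambda_{\min}(H^\top H)\ge w\lambda/4$ and $\|z_2^a\|\le5\cdot2\sqrt w$. By \eqref{eq:res},
\[
|F_\theta(x_a)-\bar F|=\gamma|\bar F|\,|y_a+r_a|\le|\bar F|\bigl(\gamma+\gamma\|r(\theta_0)\|\bigr)\le|\bar F|/2.
\]
Lemma~\ref{lem:euler} now yields, for all $\zeta_a\in\cD_a(\theta)$ and all $\xi\in\R^n$,
\begin{equation}\label{eq:kernel}
\Bigl\|\sum_a\xi_a\frac{\zeta_a}{\gamma|\bar F|}\Bigr\|\ge\frac{\sqrt\lambda}{40\gamma}\|\xi\|.
\end{equation}
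Taking $\xi=r/n$ shows that $\|v\|^2\ge\mu\cL(\theta)$ for every $v\in\cD(\theta)$.

\medskip\noindent\textbf{Step 3: gradient flow.}
By Lemma~\ref{lem:di}(3), the loss does not increase, and the flow is constant once the loss is zero. While the flow stays in the unit ball around $\theta_0$ and $\cL>0$, Step~2 gives
\[
\frac{d}{dt}\cL\le-\mu\cL,\qquad -\frac d{dt}\sqrt{\cL}=\frac{\|\dot\theta\|^2}{2\sqrt{\cL}}\ge\frac{\sqrt\mu}{2}\|\dot\theta\|.
\]
The length travelled in the ball is therefore at most
\[
2\sqrt{\cL(\theta_0)/\mu}=\frac{40\gamma\|r(\theta_0)\|}{\sqrt\lambda}\le\frac12.
\]
So the flow never leaves the ball, exists for all time and converges. This proves Conclusion~1, and \eqref{eq:kernel} proves Conclusion~2.

\medskip\noindent\textbf{Step 4: SGD.}
Freeze SGD when it first leaves the unit ball. On that ball, all mini-batch gradients are bounded by some $G<\infty$. Before the exit, write $\theta_{j+1}=\theta_j-\eta v_j-\eta N_j$, where $v_j\in\cD(\theta_j)$ and the $N_j$ are martingale differences. Afterwards set $v_j=N_j=0$. By Doob's inequality,
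\begin{equation}\label{eq:noise}
\max_{j\le t/\eta}\Bigl\|\eta\sum_{i<j}N_i\Bigr\|\le\eta^{1/4}
\end{equation}
with probability at least $1-G^2t\sqrt\eta$.

It suffices to show that, for small $\eta$, every path satisfying \eqref{eq:noise} stays in the ball up to step $\lfloor t/\eta\rfloor$ and obeys the claimed loss bound. Suppose this fails for a sequence of paths with $\eta_i\to0$. Their piecewise constant interpolations satisfy $\theta^i(s)=\theta_0-\int_0^sv^i+o(1)$ uniformly on $[0,t]$, with $\|v^i\|\le G$. Let $\tau_i$ be the smaller of $t$ and the exit time.

Along a subsequence, $v^i$ converges weakly, $\theta^i$ converges uniformly, and $\tau_i\to\tau$. By Lemma~\ref{lem:di}(2), the limit is a gradient flow on $[0,\tau]$. By Step~3 it stays within distance $1/2$ of $\theta_0$. Hence, for large $i$, no exit occurs, and $\tau=t$. Continuity of $\cL$ and Conclusion~1 then give the loss bound for large $i$, a contradiction. \qed

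\subsection{Proof of Theorem~\ref{thm:spectra}}
\label{pf:spectra}

Fix an input, and set $D_{L+1}=I$ and $h_{L+1}=F_{\theta_0}(x)$. At $\theta_0$, put $J_{k,l}=D_lW_l\cdots D_{k+1}W_{k+1}$ and $J_{k,k}=I$, so that $h_l=J_{k,l}h_k$. The first lemma says that a block of layers amplifies no direction much more than it amplifies the signal, however long the block is.

\begin{lemma}\label{lem:block}
Let $w\ge3$, $1\le k\le L$ and $k\le l\le L+1$. For all $t>0$,
\[
\Pp\bigl(\|J_{k,l}\|\,\|h_k\|>t\sqrt w\,\|h_l\|\bigr)\le1/t.
\]
\end{lemma}

\begin{proof}
Condition on the first $k$ layers. We may assume $h_k\ne0$, and we put $u=h_k/\|h_k\|$. Let $S_j=J_{k,j}^\top J_{k,j}$. For a hidden layer $j>k$,
\[
S_j=\sum_{i=1}^w\one\{\xi_i^\top u>0\}\,\xi_i\xi_i^\top,
\]
where, given the past, the $\xi_i$ are independent with law $\mathcal N(0,2S_{j-1}/w)$. By induction, almost surely either $S_{j-1}=0$ or $u^\top S_{j-1}u>0$. The symmetry $\xi_i\mapsto-\xi_i$ therefore allows us to replace the indicators by independent fair coins without changing the law. For the readout, the sum has $d$ terms and no indicators.

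Since $S_k=I$, the law of $S_l$ is invariant under orthogonal conjugation. So $(\lambda_{\max}(S_l),u^\top S_lu)$ has the same law as it would have if $u$ were uniform on the sphere and independent of $S_l$. If $e$ is a top unit eigenvector, then $u^\top S_lu\ge\lambda_{\max}(S_l)\langle u,e\rangle^2$. The density of $\langle u,e\rangle$ is at most $\sqrt{w/(2\pi)}$. Hence $\Pp(|\langle u,e\rangle|<1/(t\sqrt w))\le1/t$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $w\ge C_0\log(nL/\delta)$. There is a deterministic $\rho\ge\Lambda^{-C}$ such that, with probability at least $1-\delta$, the following hold for all $a$, with $s_a:=\|h_L^a(\theta_0)\|>0$.
\begin{enumerate}
\item Every coordinate of $F_{\theta_0}(x_a)$ has absolute value at least $\Lambda^{-C}s_a$.
\item On the ball $\|\theta-\theta_0\|\le\rho$, no preactivation of $x_a$ vanishes, $\|h_L^a\|\le2s_a$, and $\|W_{L+1}\|\le\Lambda^C$.
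\item On the same ball, $F_\theta(x_a)$ and its first two derivatives have norm at most $\Lambda^Cs_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $M=\Lambda^C$ and use a union bound. With probability at least $1-\delta$, for all training inputs, no hidden layer vanishes and
\[
\|J_{k,l}\|\le M\frac{\|h_l\|}{\|h_k\|}\quad(1\le k\le l\le L),\qquad
|z_{k,i}|\ge\frac{\|h_{k-1}\|}{M},\quad \|W_k\|\le M\quad(1\le k\le L+1).
\]
These bounds follow from Lemma~\ref{lem:block}, the bound on the Gaussian density, and Markov's inequality, respectively. They give part~1, and also $\|h_{k-1}\|\le M\|h_k\|$.

Let $\rho=1/(16LM^4)$. Freeze the matrices $D_k$ and perturb the weights by complex matrices $\Delta_k$ with $\|\Delta_k\|\le2\rho$. The resulting activation $\tilde h_l$ is $h_l$ plus a sum, over nonempty sets $k_1<\dots<k_j\le l$, of the terms
\[
J_{k_j,l}D_{k_j}\Delta_{k_j}\,J_{k_{j-1},k_j-1}\cdots J_{k_1,k_2-1}D_{k_1}\Delta_{k_1}h_{k_1-1}.
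\]
Such a term has norm at most
\[
(2\rho M)^j\|h_l\|\prod_{i=1}^j\frac{\|h_{k_i-1}\|}{\|h_{k_i}\|}\le(2\rho M^2)^j\|h_l\|.
\]
Hence $\|\tilde h_l-h_l\|\le((1+2\rho M^2)^L-1)\|h_l\|\le\|h_l\|/(4M^2)$. It follows that
\[
\|\tilde z_k-z_k\|\le\Bigl(\frac1{4M}+4\rho\Bigr)\|h_{k-1}\|<\frac{\|h_{k-1}\|}{M}.
\]
For real perturbations no preactivation reaches zero, so the frozen network equals the true one. This proves part~2.

The frozen output is a polynomial in $\theta$, bounded by $4Ms_a$ on the complex ball of radius $2\rho$. Cauchy's estimates give part~3.
\end{proof}

\noindent\textbf{Proof of Conclusion 1.}
By the chain rule,
\[
A_x=\|h_L\|^2I_d+\sum_{k=1}^L\|h_{k-1}\|^2J_{k,L+1}D_kJ_{k,L+1}^\top.
\]
Thus $\lambda_{\min}(A_x)\ge\|h_L\|^2$. By Lemma~\ref{lem:prob}(1), with probability at least $1-\delta$ we have $\|h_{k-1}\|^2\le2(1+d_x/w)\|h_k\|^2$ for all $k\le L$.

Let $Y_k=\|J_{k,L+1}\|^2\|h_k\|^2/(w\|h_{L+1}\|^2)$, with $Y_k=0$ if $h_{L+1}=0$. On the event above,
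\[
\kappa(A_x)\le1+2\Bigl(1+\frac{d_x}{w}\Bigr)\frac{w\|h_{L+1}\|^2}{\|h_L\|^2}\sum_{k=1}^LY_k.
\]
The ratio $w\|h_{L+1}\|^2/\|h_L\|^2$ has conditional mean $2d$, so it exceeds $2d/\delta$ with probability at most $\delta$. Lemma~\ref{lem:block} gives $\Pp(Y_k>t)\le t^{-1/2}$, and therefore
\[
\Pp\Bigl(\sum_kY_k\ge T\Bigr)\le\sum_k\E\min(1,Y_k/T)\le\frac{2L}{\sqrt T}.
\]
Taking $T=4L^2/\delta^2$ proves the claim.

\medskip\noindent\textbf{Proof of Conclusion 2.}
Put $u_a(\theta)=F_\theta(x_a)/F_{\rm rms}$. By Proposition~\ref{prop:const}(1) and Lemma~\ref{lem:stable}, the numbers $s_a$, $|F_{\theta_0}(x_a)|$ and $F_{\rm rms}$ are all within a factor $\Lambda^C$ of each other. Combine this with Lemma~\ref{lem:stable}(3), Lemma~\ref{lem:euler} and \eqref{eq:first}. For some deterministic $P_0=(\Lambda/\lambda)^C$, with probability $1-O(\delta)$,
\begin{equation}\label{eq:poly}
\|\nabla u_a\|,\|\nabla^2u_a\|\le P_0\ \text{ on }\ \|\theta-\theta_0\|\le\frac1{P_0},\qquad
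\Bigl\|\sum_a\xi_a\nabla u_a(\theta_0)\Bigr\|\ge\frac{\|\xi\|}{P_0}\ \text{ for all }\xi.
\end{equation}
Hence $\kappa(K)\le nP_0^4$.

\medskip\noindent\textbf{Proof of Conclusion 3.}
Let $\Phi(\theta)$ be the determinant of the $2\times2$ matrix formed by the first two outputs on $x_1$ and $x_2$. Let $\varphi_L(\theta)$ be the angle between $h_L^1$ and $h_L^2$. Then
\begin{equation}\label{eq:det}
|\Phi|\le\|W_{L+1}\|^2\,\|h_L^1\|\,\|h_L^2\|\,\varphi_L.
\end{equation}
By Proposition~\ref{prop:angle} and Markov's inequality, $\varphi_L(\theta_0)\le\Lambda^Ce^{-cL/w}$ except with probability $\delta/m$.

Shifting one weight by $\pm t$ changes the law of $\theta_0$ by at most $t\sqrt{\max(w,d_x)}$ in total variation. Choose $t=\Lambda^{-C}\le\rho$ so that this is at most $\delta/m$. With probability $1-O(\delta)$, the same bound on $\varphi_L$ then holds at all $2m$ points $\theta_0\pm te_i$, where the $e_i$ are the coordinate vectors.

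On the ball of Lemma~\ref{lem:stable}, each output is affine in each single weight, so $\Phi$ is quadratic in each single weight. Hence, exactly,
\[
\partial_i\Phi(\theta_0)=\frac{\Phi(\theta_0+te_i)-\Phi(\theta_0-te_i)}{2t}.
\]
By \eqref{eq:det}, $\|\nabla\Phi(\theta_0)\|\le\Lambda^Ce^{-cL/w}s^2$, where $s=\max(s_1,s_2)$.

On the other hand, $\|\nabla\Phi(\theta_0)\|^2=\xi^\top K\xi$, where the nonzero entries of $\xi$ are the four entries of the $2\times2$ matrix, up to sign and order. Lemma~\ref{lem:stable}(1) gives $\|\xi\|\ge\Lambda^{-C}s$. So $\lambda_{\min}(K)\le\Lambda^Ce^{-cL/w}s^2$. Finally, $\lambda_{\max}(K)\ge s^2$ because $A_{x_a}\succeq s_a^2I$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}
\label{pf:poly}

Fix an initialization satisfying \eqref{eq:poly}, and put $P=2\sqrt nP_0^2$. On the ball $\|\theta-\theta_0\|\le1/P$, the Jacobian of $(u_a)_a$ differs from its initial value by at most $1/(2P_0)$. So on this ball
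\[
\|\nabla u_a\|,\|\nabla^2u_a\|\le P,\qquad \Bigl\|\sum_a\xi_a\nabla u_a\Bigr\|\ge\|\xi\|/P.
\]
Choose
\[
\gamma=\frac{\delta}{4nP^4},\qquad \eta'=\frac1{3nP^6},\qquad \eta=\gamma^2\eta',\qquad \nu=\frac{\eta'}{nP^2}.
\]
SGD on $\cL$ with step size $\eta$ is SGD with step size $\eta'$ on
\[
R=\gamma^2\cL=\frac1{2n}\sum_a\bigl(u_a-u_a(\theta_0)-\gamma y_a\bigr)^2.
\]
On the ball, each residual in this sum is at most $2$ in absolute value. For a mini-batch gradient $g$ of $R$, it follows that
\[
\|\nabla^2R\|\le3P^2,\qquad \|\nabla R\|^2\ge\frac{2R}{nP^2},\qquad \E\|g\|^2\le2P^2R,\qquad \eta'\|g\|\le\frac1{2P}.
\]

Let $\tau$ be the first time at which $\|\theta_t-\theta_0\|>1/(2P)$. For $t<\tau$, the next step stays in the ball, and
\[
\E[R(\theta_{t+1})\mid\theta_0,\dots,\theta_t]\le\Bigl(1-\frac{2\eta'}{nP^2}+3P^4\eta'^2\Bigr)R(\theta_t)=(1-\nu)R(\theta_t).
\]
Thus $(1-\nu)^{-t}R(\theta_t)\one\{t<\tau\}$ is a nonnegative supermartingale with initial value at most $\gamma^2/2$. The expected length travelled up to time $\tau$ is at most
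\[
\sum_{t\ge0}\eta'P\gamma(1-\nu)^{t/2}\le2nP^3\gamma.
\]
By Markov's inequality, $\Pp(\tau<\infty)\le4nP^4\gamma=\delta$. By the maximal inequality, the supermartingale ever exceeds $\gamma^2/\delta$ with probability at most $\delta$. Outside these two events, $\cL(\theta_t)\le\delta^{-1}(1-\nu)^t$ for all $t$. \qed

\subsection{Proof of Proposition~\ref{prop:dead}}
\label{pf:dead}

Given $h_{k-1}^a\ne0$, all coordinates of $z_k^a$ are strictly negative with probability $2^{-w}$. Otherwise $h_k^a\ne0$ almost surely. So, except with probability $(1-2^{-w})^L\le\exp(-L2^{-w})$, some layer $k$ has only strictly negative preactivations on $x_a$.

This property persists near $\theta_0$. There $D_k=0$, so the gradient blocks of the layers $1,\dots,k$ vanish. Also $h_j^a=0$ for all $j\ge k$, so the output and the remaining blocks vanish. A union bound over $a$ completes the proof. \qed

\end{document}
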